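\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\nc}{n_{\mathsf c}}
\newcommand{\Rall}{R_{\mathsf{all}}}
\newcommand{\Rsome}{R_{\mathsf{some}}}
\newcommand{\tn}{\tilde n}
\newcommand{\tk}{\tilde k}
\allowdisplaybreaks

\begin{document}

\title{Local Reconstruction Codes: Sharp Thresholds for Achieving the MDS-PIR Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for all parameters $(n,k,r,\delta)$, whether all, only some, or none of the distance-optimal linear codes with $(r,\delta)$ information locality achieve the maximum distance separable private information retrieval (MDS-PIR) capacity with noncolluding nodes. Two explicit thresholds on the code rate separate the three cases, and $r\mid k$ always falls in the first. Above the first threshold, we find the PIR capacity of Pyramid codes with one short local group for any number of files, provided that there are enough global parities. For any number of global parities, we find the largest asymptotic capacity of such codes, and the parameters for which it is attained over an extension field but over no prime field.
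\end{abstract}

\section{Introduction}

A private information retrieval (PIR) protocol lets a user download one of several files from a set of storage nodes so that no single node learns which file was chosen. The problem goes back to Chor \emph{et al.} \cite{Chor}. For large files, a protocol is judged by its rate, the number of desired symbols per downloaded symbol. The best possible rate is the PIR capacity.

For noncolluding nodes, Sun and Jafar \cite{SJ} found the capacity of replicated storage. Banawan and Ulukus \cite{BU} found that of a distributed storage system (DSS) based on an $[n,k]$ maximum distance separable (MDS) code, which is called the MDS-PIR capacity. Its limit for many files is attained by the protocol in \cite{TGR}. Zhu \emph{et al.} \cite{Zhu} and Zhou \emph{et al.} \cite{Zhou} showed that, for MDS codes, files of $\mathrm{lcm}(k,n-k)$ symbols suffice for any number of files.

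Kumar \emph{et al.} \cite{KLRG} showed that a non-MDS code also reaches the MDS-PIR capacity if it has a suitable regular matrix of correctable erasure patterns. Their file size is exponential in the number of files. Lin \emph{et al.} \cite{LKRG} proved the matching converse for these codes. For other codes they gave protocols of smaller rate, but no converse.

Practical DSSs often use local reconstruction codes (LRCs) \cite{Pyr,Azure,Kam}, which repair a failed node from few other nodes. In \cite{Source}, Kumar, Lin, Rosnes, and Graell i Amat showed that a distance-optimal code with $(r,\delta)$ information locality achieves the MDS-PIR capacity under two hypotheses: $r$ divides $k$, and merging the local parities gives an MDS code. We know of no more general result on LRCs with noncolluding nodes. Maximally recoverable LRCs with colluding nodes are treated in \cite{MP}.

In this paper, we remove both hypotheses and settle the question for all parameters (Theorem~\ref{th:main}). Up to a first threshold on $k/n$, every distance-optimal LRC achieves the MDS-PIR capacity, with files of $\mathrm{lcm}(k,n-k)$ symbols when the download is measured on average. Between the first and a second threshold, Pyramid codes fail, but other distance-optimal LRCs succeed over every field with more than $n^2+n$ elements. Beyond the second threshold, every linear LRC fails under every protocol once there are two or more files. Thus, locality can have an unavoidable cost in PIR rate.

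We then quantify the loss for Pyramid codes with one short local group (Theorem~\ref{th:pyr}). With enough global parities, we obtain their capacity for every number of files. In all cases, we obtain their best asymptotic capacity. For some parameters, attaining it relies on bandwidth-optimal repair of Reed--Solomon codes and is impossible over prime fields.

\section{Definitions and Preliminaries}

We write $\Nat{n}\triangleq\{1,\ldots,n\}$ and $x(\set S)\triangleq\sum_{j\in\set S}x_j$. Let $\C$ be an $[n,k]$ linear code over $\GF(q)$, $0<k<n$, with a fixed generator matrix. The rank of the columns in $\set S\subseteq\Nat n$ is $\rho(\set S)$, and $\C|_{\set S}$ is the code punctured to $\set S$. The codewords that vanish outside $\set S$ form the shortened code $\C_{\set S}$, of length $|\set S|$ and dimension
\[
\sigma(\set S)\triangleq k-\rho(\Nat n\setminus\set S).
\]
An \emph{information set} of $\C_{\set S}$ is a subset of $\set S$ whose columns form a basis modulo the span of the columns outside $\set S$. The information sets of $\C$ are the complements of the correctable erasure patterns of weight $n-k$. Each of them meets $\set S$ in at least $\sigma(\set S)$ coordinates.

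The DSS stores $f$ independent, uniformly distributed files $\bm X^{(1)},\ldots,\bm X^{(f)}\in\GF(q)^{\beta\times k}$. Row (or \emph{stripe}) $i$ of file $m$ is encoded into $\bm c^{(m)}_i\in\C$, and node $j$ stores all the symbols $c^{(m)}_{i,j}$. The user sends queries $Q=(Q_1,\ldots,Q_n)$ that are independent of the files. Privacy means that the distribution of each $Q_j$ does not depend on the requested file. The response $A_j$ is any function of $Q_j$ and the content of node $j$, and its length is determined by $Q_j$. The requested file must be decodable without error.

The rate is $\beta k/D$, where $D$ is the expected total length of the responses. Lengths and entropies are in $q$-ary units. The PIR capacity $\mathsf C_f(\C)$ is the supremum of the rate over all $\beta$ and all protocols, linear or not. It is nonincreasing in $f$, because a file can be set to zero, and we denote its limit by $\mathsf C_\infty(\C)$.

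\subsection{MDS-PIR Capacity-Achieving Codes}

Let
\[
\Gamma_f(R)\triangleq(1+R+\cdots+R^{f-1})^{-1},\qquad \Gamma_\infty(R)\triangleq1-R.
\]
The MDS-PIR capacity is $\Gamma_f(k/n)$ \cite{BU}. We call $\C$ \emph{MDS-PIR capacity-achieving} if $\mathsf C_f(\C)=\Gamma_f(k/n)$ for all $f$. We call it \emph{balanced} if $\sigma(\set S)\le\frac kn|\set S|$ for all $\set S$, or equivalently, if $\rho(\set U)\ge\frac kn|\set U|$ for all $\set U$. This is the generalized Hamming weight condition that \cite[Thm.~3]{KLRG} shows to be necessary for the protocols of that paper.

We need three general tools. The rate in the first is that of Protocol~A in \cite{LKRG}. Our protocol has far fewer stripes, and adapts the zero-padding scheme given for MDS codes in \cite{Zhu} (see also \cite{Zhou}).

\begin{lemma}\label{lem:ach}
Let $0<\kappa<\nu$ be integers with $\sigma(\set S)\le\frac\kappa\nu|\set S|$ for all $\set S$. Then $\C$ has $\nu$ information sets that cover each coordinate at most $\kappa$ times, and exactly $\kappa$ times if $\kappa/\nu=k/n$. For every $f$, the rate $\Gamma_f(\kappa/\nu)$ is achievable with $\beta=\nu-\kappa$.
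\end{lemma}
\begin{IEEEproof}
By Edmonds' theorem \cite{Edm}, a matroid has $\nu$ disjoint bases if and only if deleting any set $\set A$ lowers its rank by at most $|\set A|/\nu$. Take $\kappa$ copies of each column. If $\set S$ is the set of coordinates whose copies all lie in $\set A$, the rank drops by $\sigma(\set S)\le\kappa|\set S|/\nu\le|\set A|/\nu$. This gives the information sets $\set I_1,\ldots,\set I_\nu$. The case of equality follows by counting.

Extend each file to $\nu$ stripes, of which the first $\kappa$ are zero. To retrieve file $m$, draw independent uniform permutations $\pi_1,\ldots,\pi_f$ of $\Nat\nu$. Put $\set Z=\pi_m^{-1}(\Nat\kappa)$ and $\set J_j=\{i:j\in\set I_i\}$. As $|\set J_j|\le\kappa$, there is an injection $\psi_j\colon\set J_j\to\set Z$ that fixes every element of $\set J_j\cap\set Z$. Choose it as a function of $\pi_m$. For each $i\in\set J_j$, ask node $j$ for
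\[
c^{(m)}_{\pi_m(i),j}+\sum_{m'\ne m}c^{(m')}_{\pi_{m'}(\psi_j(i)),j}.
\]
The node omits the sum if all $f$ stripe indices are at most $\kappa$. Whatever $m$ is, the node sees $f$ independent uniform injections $\set J_j\to\Nat\nu$, so the protocol is private.

For $i\in\set Z$, the responses on $\set I_i$ reveal the codeword $\sum_{m'\ne m}\bm c^{(m')}_{\pi_{m'}(i)}$. Hence all interference can be canceled, and every nonpadded stripe $\bm c^{(m)}_{\pi_m(i)}$ is obtained on $\set I_i$. The expected download is $\nu k(1-(\kappa/\nu)^f)$, which gives the stated rate.
\end{IEEEproof}

The second tool is the converse recursion of \cite{SJ,BU}, applied to every shortened code.

\begin{lemma}\label{lem:conv}
For every protocol there are vectors $0=x^{(0)}\le x^{(1)}\le\cdots\le x^{(f)}$ in $\mathbb R^n$, with $x^{(f)}(\Nat n)\le D/\beta$, such that
\begin{equation}\label{eq:rec}
x^{(u)}(\set S)\ge\sigma(\set S)+x^{(u-1)}(\set I)
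\end{equation}
for all $u\in\Nat f$, all $\set S$, and all information sets $\set I$ of $\C_{\set S}$.
\end{lemma}
\begin{IEEEproof}
Let $\bm X^{>u}$ denote files $u+1,\ldots,f$, and put $x^{(u)}_j=H(A_j\mid Q_j,\bm X^{>u})/\beta$. By privacy, this does not depend on the requested file. It is unchanged if $Q_j$ is replaced by $Q$. Only \eqref{eq:rec} needs an argument.

Let file $u$ be requested, let $Y$ be the content of the nodes outside $\set S$, and put $W=(Q,Y,\bm X^{>u})$. Since $A_{\set S}$ and $W$ determine $\bm X^{(u)}$,
\[
\beta x^{(u)}(\set S)\ge H(A_{\set S}\mid W)\ge H(\bm X^{(u)}\mid W)+H(A_{\set I}\mid W,\bm X^{(u)}).
\]
The first term on the right is $\beta\sigma(\set S)$. Given $(Q,\bm X^{>u-1})$, the variable $Y$ and the contents of the individual nodes in $\set I$ are mutually independent. So the second term is $\beta x^{(u-1)}(\set I)$.
\end{IEEEproof}

The third tool combines the first two by means of Fujishige's minimum-norm base \cite{Fuj}.

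\begin{lemma}\label{lem:bal}
A balanced code is MDS-PIR capacity-achieving, with files of $\mathrm{lcm}(k,n-k)$ symbols. Any other code has $\mathsf C_f(\C)<\Gamma_f(k/n)$ for all $2\le f\le\infty$.
\end{lemma}
\begin{IEEEproof}
Achievability is Lemma~\ref{lem:ach} with $\kappa/\nu=k/n$ in lowest terms. For the converse, choose a random information set $\set I$ whose marginals $p_j=\Pr(j\in\set I)$ minimize $\sum_jp_j^2$. First-order optimality gives $p(\set I')\ge\sum_jp_j^2=\mathbb E\,p(\set I)$ for every information set $\set I'$. So every realization of $\set I$ minimizes $p(\cdot)$.

Put $\set S_t=\{j:p_j>t\}$ for $t\ge0$. The columns in $\set I\setminus\set S_t$ span all columns outside $\set S_t$, since otherwise an exchange would decrease $p(\set I)$. Thus $\set I\cap\set S_t$ is an information set of $\C_{\set S_t}$, and averaging \eqref{eq:rec} gives
\[
x^{(u)}(\set S_t)\ge\sum_{j\in\set S_t}p_j\bigl(1+x_j^{(u-1)}\bigr).
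\]
The restriction of $p$ to $\set S_t$ is a nonnegative combination of the indicator vectors of the sets $\set S_{t'}$, $t'\ge t$. Induction on $u$ therefore yields $x^{(u)}(\set S_t)\ge\sum_{j\in\set S_t}(p_j+\cdots+p_j^u)$ for all $t$. Since $\sum_jp_j=k$, convexity gives, for $f\ge2$,
\[
\frac D\beta\ge\frac{k}{\Gamma_f(k/n)}+\sum_j\Bigl(p_j-\frac kn\Bigr)^2 .
\]
The last sum does not depend on $f$. It is positive if $\C$ is not balanced, because $p(\set S)\ge\sigma(\set S)$ for all $\set S$.
\end{IEEEproof}

\subsection{Local Reconstruction Codes}

\begin{definition}[\cite{Kam}]
A code $\C$ has \emph{$(r,\delta)$ information locality} if there are \emph{local groups} $\set S_l\subseteq\Nat n$, each of size at most $r+\delta-1$, such that every $\C|_{\set S_l}$ has minimum distance at least $\delta$ and $\rho(\bigcup_l\set S_l)=k$. We call such a code an LRC.
\end{definition}

We assume $1\le r\le k$ and $\delta\ge2$, and put
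\[
\Delta\triangleq\delta-1,\quad \nc\triangleq r+\Delta,\quad L\triangleq\lceil k/r\rceil,\quad b\triangleq k-(L-1)r,\quad a\triangleq n-k-L\Delta .
\]
By \cite[Thm.~3.1]{Kam}, every LRC satisfies
\begin{equation}\label{eq:sing}
d_{\min}\le n-k+1-(\lceil k/r\rceil-1)\Delta .
\end{equation}
The right-hand side equals $\delta+a$, and the code is \emph{distance-optimal} if equality holds. Since $d_{\min}\ge\delta$, we must have $a\ge0$. We call such parameters \emph{admissible}.

\begin{definition}
A distance-optimal LRC is of \emph{Pyramid type} if its local groups can be chosen as $L$ disjoint sets: $L-1$ \emph{long} groups carrying $[\nc,r]$ MDS codes, and one \emph{short} group carrying a $[b+\Delta,b]$ MDS code. The other $a$ coordinates are the \emph{global parities}.
\end{definition}

Such codes exist for all admissible parameters when $q\ge n$. Take a systematic $[k+\Delta+a,k]$ MDS code, and split each of its first $\Delta$ parities into $L$ partial sums over blocks of $r,\ldots,r,b$ information symbols. The result is the Pyramid code of \cite{Pyr}, \cite[Sec.~III-B]{Kam}.

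\section{Two Rate Thresholds Govern Whether LRCs Are MDS-PIR Capacity-Achieving}\label{sec:main}

Let $g\triangleq n-L(\nc-1)$ and, if $0<g<L$, let $v\triangleq\lceil L/g\rceil$. The thresholds are
\[
\Rall\triangleq\frac{b}{b+\Delta},\qquad
\Rsome\triangleq\begin{cases}\dfrac{r-1+1/v}{\nc-1+1/v}&\text{if }0<g<L,\\[2mm] 1&\text{otherwise.}\end{cases}
\]
As $g<L$ forces $b\le r-1$, we have $\Rall<\Rsome$.

Suppose that $k/n\le\Rsome$. As in \cite{Source}, we aim for a binary $n\times n$ matrix $\bm E$ of row and column weight $n-k$ whose rows are correctable erasure patterns. Here we build $\bm E$ first and then fit a code to it. Local groups that meet in one common coordinate were used in \cite{Song}, and Step~c) is a variant of parity splitting \cite{Kam}.

\begin{enumerate}
\item[a)] \textbf{Choose the local groups.} We choose sets $\set S_1,\ldots,\set S_L$ of size $\nc$ such that the unions $\set U_{\set J}\triangleq\bigcup_{l\in\set J}\set S_l$ satisfy
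\begin{equation}\label{eq:hall}
(n-k)\,|\set U_{\set J}|\ge n\Delta|\set J|\qquad\text{for all }\set J\subseteq\Nat L .
\end{equation}
\begin{itemize}
\item If $g\ge L$, take disjoint sets. Then \eqref{eq:hall} holds because $k/n\le r/\nc$.
\item If $0<g<L$, split $\Nat L$ into $g$ nonempty classes of size at most $v$. Let the sets in each class share one coordinate, and allow no other overlap. Then $|\set U_{\set J}|\ge|\set J|(\nc-1+1/v)$, and \eqref{eq:hall} follows from $k/n\le\Rsome$.
\item If $g\le0$, let $\set S_l$ contain all $j$ with $\lfloor(l-1)n/L\rfloor<j\le\lceil ln/L\rceil$. There are at most $\nc$ such $j$, as $n/L\le\nc-1$. Then $|\set U_{\set J}|\ge|\set J|n/L$, and \eqref{eq:hall} follows from $n-k\ge L\Delta$.
\end{itemize}
In each case, $a_0\triangleq\max(0,n-L\nc)\le a$ coordinates are left uncovered. We number them $1,\ldots,a_0$.

\item[b)] \textbf{Construct $\bm E$.} Introduce $n-k$ checks: $\Delta$ local checks for each group, and $a$ global checks. Take $n$ copies of each check and $n-k$ copies of each coordinate. By \eqref{eq:hall} and Hall's theorem, the copies of the local checks can be matched to copies of coordinates in their own groups. Match the remaining $na$ copies of coordinates to the copies of the global checks.

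Merging the copies gives a bipartite multigraph in which checks have degree $n$ and coordinates have degree $n-k$. By K\H{o}nig's edge-coloring theorem, it splits into $n$ matchings, each covering all checks. The rows of $\bm E$ indicate the coordinates covered by these matchings.

\item[c)] \textbf{Construct the parity-check matrix $\bm H$.} Fix distinct $\alpha_1,\ldots,\alpha_n\in\GF(q)$. Take variables $z_1,\ldots,z_a$ and $\lambda_{l,j}$, $j\in\set S_l$. Put $\lambda_{l,j}=0$ for $j\notin\set S_l$, and $\lambda_j=\sum_l\lambda_{l,j}$. For $j>a_0$, column $j$ of $\bm H$ has the entries $\lambda_{l,j}(1,\alpha_j,\ldots,\alpha_j^{\Delta-1})$ in the checks of group $l$, and the entry $\lambda_j/(z_i-\alpha_j)$ in global check $i$. For $j\le a_0$, it has a one in global check $j$ and zeros elsewhere. The values of the variables are chosen in Section~\ref{sec:proof1}.
\end{enumerate}

\begin{theorem}\label{th:main}
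Let $(n,k,r,\delta)$ be admissible.
\begin{enumerate}
\item If $k/n\le\Rall$, and in particular if $r\mid k$, then every distance-optimal LRC over every finite field is MDS-PIR capacity-achieving.
\item If $\Rall<k/n\le\Rsome$, then no code of Pyramid type is MDS-PIR capacity-achieving, but over every field with $q>n^2+n$ some distance-optimal LRC is.
\item If $k/n>\Rsome$, then no LRC is MDS-PIR capacity-achieving, whatever its field and minimum distance.
\end{enumerate}
In the positive cases, files of $\mathrm{lcm}(k,n-k)$ symbols suffice for every $f$. In the negative cases, $\mathsf C_f(\C)<\Gamma_f(k/n)$ for all $2\le f\le\infty$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof1}.
\end{IEEEproof}

Part~1 contains \cite[Thm.~2]{Source}.\footnote{We do not use \cite[Lem.~1]{Source}, which asserts that $\Delta+\nu_l$ erasures in each group $l$ are correctable whenever $\sum_l\nu_l$ global parities are available. It does not hold in that generality. For $z$ primitive in $\GF(8)$, the columns $(1,\alpha,\alpha^2)^{\mathsf T}$, $\alpha=z,z+1,z^2,z^2+1$, followed by $\bm I_3$, form a parity-check matrix of a $[7,4]$ MDS code. Splitting the first parity gives an $[8,4]$ Pyramid code with $r=\delta=a=2$. The message $(1,1,1,1)$ has all parities zero, so the erasure of the four information symbols is not correctable.}

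\begin{example}
Let $k=5$ and $r=\delta=2$, so that $L=3$, $b=1$, $\Rall=1/2$, and $n\ge8$. For $n=8$ we get $g=v=2$ and $\Rsome=3/5<5/8$, so no LRC is MDS-PIR capacity-achieving. For $n=9$, some distance-optimal LRCs are and some are not. For $n\ge10$, all of them are.
\end{example}

\section{The PIR Capacity of Pyramid Codes Above the First Threshold}

Now let $k/n>\Rall$, which implies $L\ge2$ and $b<r$. Put
\[
\tk\triangleq k-b,\qquad \tn\triangleq n-b-\Delta,\qquad \bar a\triangleq\min(a,b),\qquad \omega\triangleq\frac{\bar a(b+\Delta)}{\bar a+\Delta},
\]
and
\begin{equation}\label{eq:Dstar}
D^*\triangleq\frac{nb}{\Delta}+\Bigl(k-\frac{(n-k)b}{\Delta}\Bigr)\min\Bigl\{\frac{\nc}{\Delta},\,\frac{\tn+\omega}{\tn-\tk}\Bigr\}.
\end{equation}

\begin{theorem}\label{th:pyr}
Let $(n,k,r,\delta)$ be admissible with $k/n>\Rall$. Every distance-optimal LRC satisfies $\mathsf C_f(\C)\ge\Gamma_f(\tk/\tn)$ for all $f$. For codes of Pyramid type, the following holds.
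\begin{enumerate}
\item If $ar\ge b\nc$, then $\mathsf C_f(\C)=\Gamma_f(\tk/\tn)$ for all $f$.
\item In all cases $\mathsf C_\infty(\C)\le k/D^*$, with equality if $a\ge b$ or $ar\le\omega\Delta$.
\item If $a<b$ and $ar>\omega\Delta$, then some Pyramid code over an extension field has $\mathsf C_\infty(\C)=k/D^*$, whereas $\mathsf C_\infty(\C)<k/D^*$ whenever $q$ is prime.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof2}.
\end{IEEEproof}

In the range of Part~1, Pyramid codes thus have the smallest capacity among all distance-optimal LRCs, and the rate of Protocol~A in \cite{LKRG} is optimal for them.

\begin{example}
An $[18,13]$ Pyramid code with $(r,\delta)=(6,2)$ has $a=2$ and $b=1$. Its capacity is $\Gamma_f(3/4)$ for all $f$. A $[10,7]$ Pyramid code with $(r,\delta)=(5,2)$ has $a=1$, $b=2$, $\omega=3/2$, and $D^*=97/4$. Its asymptotic capacity lies in $[2/7,28/97)$ over any prime field, and equals $28/97$ for a suitable code over an extension field. For both parameter sets, other distance-optimal LRCs reach $\Gamma_f(k/n)$ by Theorem~\ref{th:main}.
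\end{example}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

By Lemma~\ref{lem:bal}, we only have to decide which codes are balanced. We begin with a bound on generalized Hamming weights. Bounds of this kind for $\delta=2$ appear in \cite{Hao}.

\begin{lemma}\label{lem:ghw}
Let $\C$ be a distance-optimal LRC, and let $s=\sigma(\set S)\ge1$. Then
\begin{equation}\label{eq:ghw}
|\set S|\ge s+a+\lceil s/r\rceil\Delta .
\end{equation}
Consequently, with $\tk=k-b$ and $\tn=n-b-\Delta$, we have $s/|\set S|\le\tk/\tn$ if $s\le\tk$, and $s/|\set S|\le k/n$ if $s>\tk$.
\end{lemma}
\begin{IEEEproof}
The code $\C_{\set S}$ has minimum distance at least $\delta+a$. It has $(r,\delta)$ information locality with respect to those sets $\set S_l\cap\set S$ on which it is nonzero. Applying \eqref{eq:sing} to it, or the Singleton bound if $s<r$, gives \eqref{eq:ghw}. If $t=\lceil s/r\rceil\le L-1$, then $s/|\set S|\le tr/(t\nc+a)\le\tk/\tn$. Otherwise, $s/|\set S|\le s/(s+n-k)\le k/n$.
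\end{IEEEproof}

For $L\ge2$, the fraction $k/n$ is the mediant of $\tk/\tn$ and $b/(b+\Delta)$. Hence
\begin{equation}\label{eq:med}
k/n\le\Rall\iff\tk/\tn\le k/n .
\end{equation}

\emph{Part 1.} The code is balanced by Lemma~\ref{lem:ghw} and \eqref{eq:med}. For $L=1$, only the case $s>\tk$ occurs. If $r\mid k$, then $b=r$ and $n\ge L\nc$, so indeed $k/n\le\Rall$.

\emph{Part 2.} In a code of Pyramid type, the complement $\set T$ of the short group has $|\set T|=\tn$ and $\sigma(\set T)=\tk$. By \eqref{eq:med}, the code is not balanced.

Next consider the construction in Section~\ref{sec:main}. Fix one of the $n$ matchings, and consider the minor of $\bm H$ on its coordinates. We claim that this minor is a nonzero rational function. Coordinates $j\le a_0$ can only be matched to global checks. After permuting the partners of the global checks, we may assume that each such $j$ in the matching has global check $j$ as its partner. Expand the minor along these unit columns.

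For each remaining global check $i$, with partner $j$, multiply its row by $z_i-\alpha_j$ and set $z_i=\alpha_j$. The row then has the single entry $\lambda_j$, in column $j$, and we give $\lambda_j$ a nonzero value. For each $j$ matched to a check of group $l$, set $\lambda_{l,j}=1$ and $\lambda_{l',j}=0$ for $l'\ne l$. What remains is a nonzero multiple of a product of $L$ Vandermonde determinants. This proves the claim.

Clear denominators in the $n$ minors. Multiply them together, and multiply by all $\lambda_{l,j}$ with $j\in\set S_l$, all $\lambda_j$ with $j>a_0$, all $z_i-\alpha_j$, and all $z_i-z_{i'}$ with $i<i'$. The product is a nonzero polynomial. Its degree is at most $n(n-k)+n+a\le n^2+n$ in each $z_i$, and at most $n+2$ in each $\lambda_{l,j}$. For $q>n^2+n$, we can therefore choose values at which it does not vanish.

Now $\bm H$ has rank $n-k$, and all rows of $\bm E$ are correctable. Their complements are $n$ information sets that cover each coordinate $k$ times. Thus $n\sigma(\set S)\le k|\set S|$ for all $\set S$, and the code is balanced.

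To find its distance, add up the $L$ blocks of local checks and keep the global checks. A nontrivial combination of these $\Delta+a$ rows corresponds to a function
\[
P(X)+\sum_{i=1}^a\frac{\gamma_i}{z_i-X}=\frac{N(X)}{\prod_i(z_i-X)},\qquad \deg P<\Delta,\quad N\ne0,\quad\deg N<\Delta+a .
\]
Its entry at $j>a_0$ vanishes only if $N(\alpha_j)=0$. Its entry $\gamma_j$ at $j\le a_0$ vanishes only if $N(z_j)=0$. It therefore has fewer than $\Delta+a$ zero entries, so any $\Delta+a$ columns are independent and $d_{\min}\ge\delta+a$. The local checks give each $\C|_{\set S_l}$ distance at least $\delta$. The union of the groups has rank $k$ because $a_0<d_{\min}$. Hence the code is a distance-optimal LRC.

\emph{Part 3.} Here $0<g<L$. Suppose that an LRC is balanced. Every local group has rank at most $r$, so we can pick groups $\set S_1,\ldots,\set S_L$, none of which is spanned by the previous ones.

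Let $\set U$ be a union of some groups preceding $\set S_l$, and put $t=\rho(\set U\cup\set S_l)-\rho(\set U)\ge1$. The codewords that vanish on $\set U$ induce on $\set S_l\setminus\set U$ a code of dimension $t$ and distance at least $\delta$. Thus $|\set S_l\setminus\set U|\ge t+\Delta$. By induction, $|\set U_{\set J}|-\rho(\set U_{\set J})\ge\Delta|\set J|$ for all $\set J$. As the code is balanced, \eqref{eq:hall} follows. It remains true when we enlarge every $\set S_l$ to size $\nc$.

Form a graph on $\Nat L$ by joining $l$ and $l'$ if $\set S_l\cap\set S_{l'}\ne\emptyset$. If some component has at least $v$ vertices, it contains a connected set $\set J$ of size $v$, and $|\set U_{\set J}|\le v(\nc-1)+1$. Otherwise, there are more than $g$ components, since $v-1<L/g$. Their unions are disjoint and $n=L(\nc-1)+g$, so some component $\set J$ has $|\set U_{\set J}|\le|\set J|(\nc-1)$. In both cases $|\set U_{\set J}|\le|\set J|(\nc-1+1/v)$. Then \eqref{eq:hall} gives $k/n\le\Rsome$, a contradiction.\hfill\IEEEQED

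\section{Proof of Theorem~\ref{th:pyr}}\label{sec:proof2}

By Lemma~\ref{lem:ghw} and \eqref{eq:med}, every distance-optimal LRC with these parameters satisfies $\sigma(\set S)\le(\tk/\tn)|\set S|$ for all $\set S$. Lemma~\ref{lem:ach} gives $\mathsf C_f(\C)\ge\Gamma_f(\tk/\tn)$.

Let $\C$ be of Pyramid type. Denote the short group by $\set F$, the union of the long groups by $\set L$, and the global parities by $\set P$. Put
\[
\set T\triangleq\set L\cup\set P,\qquad w\triangleq(L-1)\Delta,\qquad h\triangleq\frac{\tk}{w+a}=\frac{\tk}{\tn-\tk}.
\]
Then $|\set L|=w\nc/\Delta$ and
\begin{equation}\label{eq:rest}
k-(n-k)b/\Delta=(w+a)(h-b/\Delta)>0 .
\end{equation}
The minimum in \eqref{eq:Dstar} is attained by its first term if and only if $ar\le\omega\Delta$.

We use three random sets. The set $\set I_{\set F}$ is a uniform $b$-subset of $\set F$. The set $\set I_{\set L}$ consists of a uniform $r$-subset of each long group, and is an information set of $\C_{\set T}$. Finally, $\C_{\set T}$ is a balanced $[\tn,\tk]$ code, so by Lemma~\ref{lem:ach} it has a random information set $\set I_{\set T}$ with all marginals equal to $\tk/\tn$. Both $\set I_{\set F}\cup\set I_{\set L}$ and $\set I_{\set F}\cup\set I_{\set T}$ are information sets of $\C$.

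\subsection{Any Number of Files}

Let $ar\ge b\nc$, or equivalently $k/\tn\le r/\nc$. Then $|\set F|<d_{\min}$, so $\C|_{\set T}$ is an $[\tn,k]$ code. We show that it is balanced. It suffices to prove $|\set U|\le\rho(\set U)\nc/r$ for every $\set U\subseteq\set T$ with $\rho(\set U)<k$.

Put $s=\sigma(\set T\setminus\set U)$, so that $\rho(\set U)\ge\tk-s$. If $s\ge1$, then \eqref{eq:ghw} gives $|\set U|\le(\tk-s)\nc/r$, as required. If $s=0$, then $\rho(\set U)\ge\tk$, and \eqref{eq:ghw} applied to $\Nat n\setminus\set U$ gives $|\set U|\le\rho(\set U)+w\le\rho(\set U)\nc/r$.

By Lemma~\ref{lem:ach}, $\C$ thus has a random information set inside $\set T$ with all marginals $k/\tn$. Average \eqref{eq:rec} over it with $\set S=\Nat n$, and over $\set I_{\set T}$ with $\set S=\set T$. This gives
\[
\frac D\beta\ge k+\frac{k}{\tn}\,x^{(f-1)}(\set T),\qquad x^{(u)}(\set T)\ge\tk+\frac{\tk}{\tn}\,x^{(u-1)}(\set T).
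\]
Hence $D/\beta\ge k/\Gamma_f(\tk/\tn)$, which proves Part~1.

\subsection{The Asymptotic Converse}\label{sec:asym}

For each $f$, take a protocol such that $D/\beta\to k/\mathsf C_\infty(\C)$ as $f\to\infty$. In Lemma~\ref{lem:conv}, choose $u=u(f)$ with $x^{(u)}(\Nat n)-x^{(u-1)}(\Nat n)\le D/(\beta f)$. Along a subsequence, $x^{(u)}$ and $x^{(u-1)}$ have a common limit $x$. It satisfies $x(\Nat n)\le k/\mathsf C_\infty(\C)$ and
\begin{equation}\label{eq:lim}
x(\set S\setminus\set I)\ge\sigma(\set S)\qquad\text{for every information set $\set I$ of $\C_{\set S}$.}
\end{equation}
We show that $x(\Nat n)\ge D^*$. Let $\xi_{\set F}$, $\xi_{\set L}$, and $\xi_{\set P}$ be the averages of $x$ over the three sets, with $\xi_{\set P}=0$ if $a=0$.

For an integer $0\le t\le\bar a$, erase any $\Delta$ coordinates in each long group, any $a-t$ in $\set P$, and any $\Delta+t$ in $\set F$. This pattern has weight $n-k$. It is correctable, since local decoding of the long groups leaves $d_{\min}-1$ erasures. Averaging \eqref{eq:lim} over these patterns gives
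\begin{equation}\label{eq:A}
w\xi_{\set L}+(a-t)\xi_{\set P}+(\Delta+t)\xi_{\set F}\ge k .
\end{equation}
By linearity in $t$, this holds for all real $t\in[0,\bar a]$. With $\set S=\set T$, we similarly obtain
\begin{align}
w(\xi_{\set L}-h)+a(\xi_{\set P}-h)&\ge0,\label{eq:B}\\
|\set L|(\xi_{\set L}-h)+a(\xi_{\set P}-h)&\ge0,\label{eq:C}\\
\xi_{\set L}-h&\ge0\qquad\text{if }a\le r.\label{eq:D}
\end{align}
Here \eqref{eq:B} comes from $\set I_{\set L}$ and \eqref{eq:C} from $\set I_{\set T}$. For \eqref{eq:D}, erase $\Delta+a$ random coordinates in a random long group and $\Delta$ in each of the others.

\emph{Case $ar\le\omega\Delta$.} By continuity, there is $t\in[0,\bar a]$ such that $\eta=(b+\Delta)/(t+\Delta)$ satisfies $\eta t=ar/\Delta$. Note that $\eta\le\nc/\Delta$. Adding $\eta$ times \eqref{eq:A} and $\nc/\Delta-\eta$ times \eqref{eq:B} gives
\[
x(\Nat n)\ge\frac{\tk\nc}{\Delta}+\eta b=\frac{\tk\nc}{\Delta}+\frac b\Delta\Bigl(b+\Delta-\frac{ar}\Delta\Bigr)=D^* .
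\]

\emph{Case $ar>\omega\Delta$.} Here $a\ge1$. Put $t=\bar a$, $\eta=(b+\Delta)/(\bar a+\Delta)$, and $\theta=|\set L|-\eta w$. We have $\eta\bar a=\omega$ and $\eta(a-\bar a)=a-\bar a$. By \eqref{eq:rest}, $D^*=\eta b+(\tn+\omega)h$. Using $\eta$ times \eqref{eq:A}, we get
\begin{equation}\label{eq:cert}
x(\Nat n)\ge\eta k+\theta\xi_{\set L}+\bar a\xi_{\set P}=D^*+\bigl[\theta(\xi_{\set L}-h)+\bar a(\xi_{\set P}-h)\bigr].
\end{equation}
Moreover, $a\theta-\bar aw=(L-1)(ar-\omega\Delta)>0$. There are three subcases.
\begin{itemize}
\item If $a<b$, then $\theta>w$, and the bracket is nonnegative by \eqref{eq:B} and \eqref{eq:D}.
\item If $a\ge b$ and $ar<b\nc$, then $\theta=\tk$ and $w<a\theta/\bar a<|\set L|$. The bracket is nonnegative by \eqref{eq:B} and \eqref{eq:C}.
\item If $ar\ge b\nc$, then $D^*=k(1+h)$. Averaging \eqref{eq:lim} over the information set inside $\set T$ from the proof of Part~1, and using \eqref{eq:C}, gives $x(\Nat n)\ge k+(k/\tn)x(\set T)\ge D^*$.
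\end{itemize}
Thus $\mathsf C_\infty(\C)\le k/D^*$ in all cases.

\subsection{Protocols That Meet the Bound}

We use rounds of the kind introduced in \cite{TGR} and extended in \cite{KLRG,LKRG}. In each round, the user sends a fresh uniform vector in $\GF(q)^{\beta f}$ to a prescribed set of nodes. At some \emph{marked} nodes, it first adds a unit vector that selects a stripe of the requested file. Each node computes the inner product of its query and its content. All queries are uniform, so this is private.

Without the unit vectors, the inner products would be coordinates of a codeword $\bm y\in\C$. A marked node $j$ yields one desired symbol as soon as the user can compute $y_j$. We use three kinds of rounds.
\begin{itemize}
\item A \emph{full round} uses all nodes and marks those outside $\set I_{\set F}\cup\set I_{\set T}$. It costs $n$ symbols, and yields $\Delta$ symbols from $\set F$ and $w+a$ from $\set T$.
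\item A \emph{local round} uses $\set L$ and marks $\set L\setminus\set I_{\set L}$. It costs $\nc/\Delta$ per desired symbol.
\item A \emph{repair round} uses all nodes and marks $\set T\setminus\set I_{\set T}$. Since $\C=\C_{\set F\cup\set P}\oplus\C_{\set T}$, we can write $\bm y=\bm y'+\bm y''$ accordingly. The nodes in $\set F$ hold $\bm y'|_{\set F}$, and they send only enough to determine $\bm y'|_{\set P}$. The user then knows $\bm y''$ on $\set I_{\set T}$, and hence $\bm y$ on $\set T$. If $\set F$ sends $\omega$ symbols in total, the cost is $(\tn+\omega)/(\tn-\tk)$ per desired symbol.
\end{itemize}

Per stripe, run $b/\Delta$ full rounds. Obtain the remaining symbols, whose number is \eqref{eq:rest}, from the cheaper of the other two kinds. The cost per stripe is $D^*$.

The yield per stripe is $b$ symbols spread uniformly over $\set F$, and $\tk$ symbols spread as a mixture of the uniform distributions on $\set T$ and $\set L$. These are the marginals of a mixture of $\set I_{\set F}\cup\set I_{\set T}$ and $\set I_{\set F}\cup\set I_{\set L}$. All probabilities are rational, so for a suitable $\beta$ they can be realized as exact frequencies. We can then assign an information set to each stripe so that every node occurs exactly as often as it is marked. Choosing the unit vectors accordingly recovers the file.

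If $ar\le\omega\Delta$, no repair rounds are needed. If $a\ge b$, then $\omega=b$, and any $b$ symbols from $\set F$ determine $\bm y'$. This completes the proof of Part~2.

For $1\le a<b$, we use the following result of Tamo, Ye, and Barg \cite{TYB}. For $1\le e<N-K$, there is an $[N,K]$ Reed--Solomon code over some extension field in which any $e$ symbols can be recovered from the other $N-e$ with total download $e(N-e)/(N-K)$ symbols, each helper sending a function of its own symbol. For $(N,K,e)=(b+\Delta+a,b,a)$, this download is $\omega$.

The property survives scaling of coordinates. It also survives field extension, which only interleaves copies of the code. Extend the field if necessary, add $\tk$ evaluation points, and form the Pyramid code of the resulting $[k+\Delta+a,k]$ Reed--Solomon code. Take the new points as the information positions of the long groups. Then $\C_{\set F\cup\set P}$ is this Reed--Solomon code shortened at the new points, which is the code of \cite{TYB} up to scaling. This proves the first claim of Part~3.

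\subsection{Prime Fields}

Let $a<b$ and $ar>\omega\Delta$, so that $1\le a<b$. Suppose that $q$ is prime and $\mathsf C_\infty(\C)=k/D^*$. All limits below are along the sequence of Section~\ref{sec:asym}.

Since $x(\Nat n)=D^*$, the derivation of \eqref{eq:cert} forces equality in \eqref{eq:D} and in \eqref{eq:A} with $t=a$. Therefore $\xi_{\set F}=(b+ah)/(\Delta+a)>b/\Delta$. Also, $x(\set I)=x(\Nat n)-k$ whenever $\set I$ is the complement of one of the patterns with $t=a$. Call these information sets \emph{tight}. The part of a tight set in $\set F$ can be replaced by any other $(b-a)$-subset of $\set F$.

Let file $u$ be requested, and write $H_0(\cdot)=H(\cdot\mid Q,\bm X^{>u-1})/\beta$ and $H_1(\cdot)=H(\cdot\mid Q,\bm X^{>u})/\beta$. For tight $\set I$,
\[
x^{(u)}(\Nat n)\ge H_1(A_{\Nat n})=k+x^{(u-1)}(\set I)+H_0(A_{\Nat n}\mid A_{\set I}).
\]
Thus $H_0(A_{\Nat n}\mid A_{\set I})\to0$ and $H_1(A_{\Nat n})\to x(\Nat n)$. The nodes in $\set F$ hold only $\beta b$ independent symbols of file $u$, so
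\begin{equation}\label{eq:contra}
H_0(A_{\set F})\ge H_1(A_{\set F})-b\ge H_1(A_{\Nat n})-x^{(u)}(\set T)-b\;\longrightarrow\;(b+\Delta)\xi_{\set F}-b>b\,\xi_{\set F}.
\end{equation}
We contradict this by showing that any $b$ responses in $\set F$ nearly determine the others. The inequalities we use are modeled on the entropy sumset calculus \cite{Tao}.

Given $(Q,\bm X^{>u-1})$, we have $A_j=\varphi_j(Y_j)$, where $Y_j\in\GF(q)^{\beta(u-1)}$ is what node $j$ stores of the first $u-1$ files. Below, $Z,Z',Z''$ are uniform on this space and independent of each other and of the conditioning. For $i,j\in\set F$ and $\lambda\in\GF(q)$, define
\[
\tau_{ij}(\lambda)\triangleq H_0\bigl(\varphi_i(\lambda Z+Z')\mid\varphi_j(Z),Z'\bigr),\qquad \Lambda_{ij}\triangleq\{\lambda:\tau_{ij}(\lambda)\to0\}.
\]

\emph{(i) For $i\ne j$, the set $\Lambda_{ij}$ contains a nonzero element.} Take a tight $\set I$ with $j\in\set I$ and $i\notin\set I$. Write $Y_i=\lambda Y_j+Y'$, where $Y'$ is a linear combination of the $Y_l$, $l\in\set I\setminus\{j\}$. Exchanging $j$ for $i$ gives another information set, so $\lambda\ne0$. As $b\ge2$, columns $i$ and $j$ are independent, so $Y'$ is uniform. Hence $\tau_{ij}(\lambda)=H_0(A_i\mid A_j,Y_{\set I\setminus\{j\}})\le H_0(A_i\mid A_{\set I})\to0$.

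\emph{(ii) We have $1\in\Lambda_{ii}$.} Put $Z_1=\mu Z+Z'$. Then
\begin{align*}
\tau_{il}(\lambda\mu)&=H_0\bigl(\varphi_i(\lambda Z_1+Z'')\mid\varphi_l(Z),Z',Z''\bigr)\\
&\le H_0\bigl(\varphi_j(Z_1)\mid\varphi_l(Z),Z'\bigr)+H_0\bigl(\varphi_i(\lambda Z_1+Z'')\mid\varphi_j(Z_1),Z''\bigr)=\tau_{jl}(\mu)+\tau_{ij}(\lambda).
\end{align*}
So $\Lambda_{ij}\Lambda_{jl}\subseteq\Lambda_{il}$. By (i), $\Lambda_{ii}$ contains a nonzero element and all its powers, and thus contains $1$.

\emph{(iii) For independent uniform $Z_1,\ldots,Z_t$, $t\ge2$, and nonzero $\lambda_1,\ldots,\lambda_t$,}
\[
H_0\Bigl(\varphi_i\Bigl(\sum_s\lambda_sZ_s\Bigr)\Bigm|\varphi_{j_1}(Z_1),\ldots,\varphi_{j_t}(Z_t)\Bigr)\le\sum_s\tau_{ij_s}(\lambda_s).
\]
Write the left-hand side as $H_0(\Psi\mid\Phi)$, and let $I_0$ be the mutual information associated with $H_0$. The $Z_s$ are independent given $\Phi$, and together they determine $\Psi$. Hence
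\[
H_0(\Psi\mid\Phi)=\sum_sI_0(\Psi;Z_s\mid\Phi,Z_{<s})\le\sum_sI_0(\Psi;Z_s\mid\Phi,Z_{\ne s})=\sum_s\tau_{ij_s}(\lambda_s).
\]

\emph{(iv) Each $\Lambda_{ij}$ is closed under addition.} The vectors $Z_1=\lambda Z+Z'$ and $Z_2=\mu Z+Z''$ are independent and uniform. Revealing $\varphi_i(Z_1)$ and $\varphi_i(Z_2)$ and then applying (iii) gives
\[
\tau_{ij}(\lambda+\mu)=H_0\bigl(\varphi_i(Z_1+Z_2)\mid\varphi_j(Z),Z',Z''\bigr)\le\tau_{ij}(\lambda)+\tau_{ij}(\mu)+2\tau_{ii}(1).
\]
The last term tends to zero by (ii).

As $q$ is prime, (i) and (iv) give $\Lambda_{ij}=\GF(q)$ for $i\ne j$. Let $\set J$ be a $b$-subset of $\set F$ with $x(\set J)\le b\,\xi_{\set F}$. Since $\C|_{\set F}$ is MDS, each $Y_i$, $i\in\set F\setminus\set J$, is a combination of the $Y_j$, $j\in\set J$, with nonzero coefficients. By (iii), $H_0(A_i\mid A_{\set J})\to0$. Thus $\limsup H_0(A_{\set F})\le b\,\xi_{\set F}$, which contradicts \eqref{eq:contra}.\hfill\IEEEQED

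\section{Conclusion}

For noncolluding nodes, we classified all admissible parameters according to whether all, only some, or none of the distance-optimal linear LRCs achieve the MDS-PIR capacity. For codes of Pyramid type above the first threshold, we found the capacity for every number of files when $ar\ge b\nc$, and the best asymptotic capacity in all cases. We have not determined their capacity for finitely many files when $ar<b\nc$, nor the exact value over prime fields in Part~3 of Theorem~\ref{th:pyr}.

\end{document}
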